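\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,amsmath,amssymb,amsthm,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{^\top}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\Nb}{\mathcal N}
\newcommand{\sV}{\mathsf V}
\newcommand{\sK}{\mathsf K}
\newcommand{\sB}{\mathsf B}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{The Variational Method of Moments Is Complete:\\
Efficiency Relative to Every Algorithm}
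\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the conditioning variable in a conditional moment problem is high dimensional, the semiparametric efficiency bound may be out of reach for any feasible amount of data or computation. We prove that learning a critic and running the variational method of moments (VMM) is optimal all the same. Under an overlap condition, any valid confidence procedure, given as a black box, can be converted into a kernel for which VMM has the same precision per observation, up to an arbitrarily small loss. The conversion takes polynomially many calls and a constant multiple of the procedure's sample size, whatever the dimension. It follows that for each polynomial time budget there is a single polynomial-time VMM procedure that matches every valid procedure within that budget. It does so at every distribution and at the same sample size, apart from a bounded number of doublings of the sample size. We also prove a convolution theorem, and a version for tests that requires no identification.
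\end{abstract}

\section{Introduction}

Many structural and causal models describe the law $P$ of an observation $X=(Z,W)$ through a restriction
\begin{equation}\label{eq:cmr}
\E[\rho(X;\theta_0)\mid Z]=0,
\end{equation}
where $\rho$ is a known function with values in $\R^m$ and $\theta_0\in\Theta\subset\R^b$. We consider inference on a scalar $\psi_0=\E[\mu(X;\theta_0)]$ for a known function $\mu$. This includes the coordinates of $\theta_0$ and smooth functions of them.

\begin{example}\label{ex:iv}
In instrumental variable regression, $W=(T,Y)$ and $\rho=Y-g(T;\theta)$. The instrument $Z$ may be a genome, a document or an image.
\end{example}

\begin{example}\label{ex:rct}
In a randomized trial with covariates $Z$ and known assignment probability $\pi(Z)$, take $W=(A,Y)$, $b=0$, $\rho=A-\pi(Z)$ and $\mu=Y\rho/\{\pi(Z)(1-\pi(Z))\}$. Then $\psi_0$ is the average treatment effect.
\end{example}

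The classical benchmark is the efficiency bound of \citet{chamberlain}, which is attained by using an optimal function of $Z$ as the instrument. Machine learning methods search for such a function, or \emph{critic}, in a rich class. \citet{bk} formulate this search as the variational method of moments (VMM), and give conditions under which kernel and neural critics reach the bound as $n\to\infty$ with $P$ fixed.

This benchmark says little about the problems that motivate machine learning. If $Z$ is complex, the optimal instrument may be impossible to learn from the available data \citep{rr}, or in the available time. A learned critic then captures only part of the information. It is natural to suspect that a method of another kind could capture more. A higher-order $U$-statistic, a Bayesian procedure or a network trained to output confidence intervals might use structure in $Z$ without ever producing an instrument. The classical theory does not exclude this, and it does not say whether a best feasible method exists.

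In this paper we settle both questions under an overlap condition on the law of $W$ given $Z$.
\begin{enumerate}
\item \emph{VMM is complete} (Theorem~\ref{thm:complete}). From any valid confidence bound based on $\ell$ observations, we construct a kernel using $O(\ell)$ observations and black-box calls. VMM with this kernel is as precise per observation as the original procedure, with no loss in the leading constant. Nothing is assumed about the procedure except coverage. For point estimators we obtain a convolution theorem (Theorem~\ref{thm:conv}).
\item \emph{A universal procedure exists} (Theorem~\ref{thm:univ}). Given any list of procedures, valid or not, one VMM procedure is valid and matches every valid member at the same sample size, outside a bounded number of doublings of the sample size. The list may contain all programs with a given polynomial running time.
\item \emph{For tests, identification is not needed} (Theorem~\ref{thm:test}). Every valid test of \eqref{eq:cmr} is matched by a $t$-test with one learned critic, throughout a neighborhood of the null that does not shrink with the sample size.
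\end{enumerate}
None of the constants depends on the space in which $Z$ lives, and no smoothness in $Z$ is assumed.

Section~\ref{sec:vmm} gives the setting. Sections~\ref{sec:distill}, \ref{sec:univ} and~\ref{sec:test} present the three results. Section~\ref{sec:ex} treats examples, and Section~\ref{sec:rel} discusses earlier work. Proofs are in the appendix.

\paragraph{Notation.}
We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_p$ for $L_p(P)$ norms, and $\ip fr=\E[f(Z)\tr r(Z)]$. Empirical averages are $\E_n$. For a signed measure $Q$, $Qg=\int g\,dQ$, and $Q^\ell$ is the product measure. Statistics may be randomized, and probabilities include their randomness. The standard normal distribution function is $\Phi$, and $z_\gamma=\Phi^{-1}(1-\gamma)$.

\section{Variational Method of Moments}\label{sec:vmm}

\subsection{Problems and Honest Procedures}

Fix integers $b,k_0\ge0$ and $m\ge1$, a constant $\kappa\ge1$ and a level $\gamma\in(0,1)$. All constants below may depend on these. The variables $Z$ and $W$ take values in arbitrary standard Borel spaces. Our first three assumptions are standard.

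\begin{assumption}[Smooth Moments]\label{a:smooth}
$\Theta$ is a closed box of diameter at most $\kappa$ containing the ball of radius $1/\kappa$ around $\theta_0$. The functions $\rho,\mu$ and their $\theta$-derivatives $\nabla\rho,\nabla\mu$ are bounded by $\kappa$, and the derivatives are $\kappa$-Lipschitz in $\theta$.
\end{assumption}

\begin{assumption}[Baseline Instruments]\label{a:base}
There is a known $k_0\times m$ matrix function $F_0(z)$ with $|F_0|\le\kappa$ and $|\E[F_0(Z)\rho(X;\theta)]|\ge|\theta-\theta_0|/\kappa$ for all $\theta\in\Theta$.
\end{assumption}

\begin{assumption}[Non-Degenerate Target]\label{a:target}
At $\theta_0$, $\Var(\mu-f(Z)\tr\rho)\ge\kappa^{-2}$ for every bounded $f$ with $\E[f(Z)\tr\nabla\rho]=\E[\nabla\mu]$.
\end{assumption}

Assumption~\ref{a:base} provides a root-$n$ estimator, which may be very inefficient. Assumption~\ref{a:target} keeps the classical efficiency bound away from zero. The next assumption is specific to our argument. It asks that we know a small part of the conditional law of $W$, on which the residual varies.

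\begin{assumption}[Overlap]\label{a:overlap}
There is a known Markov kernel $\nu(dw\mid z)$ such that $P(dw\mid z)\ge\nu(dw\mid z)/\kappa$ and $\Cov_{\nu(\cdot\mid z)}(\rho(z,W;\theta))\succeq I/\kappa$ for all $z$ and $\theta$.
\end{assumption}

A \emph{problem} is a choice of the spaces and of $(\rho,\mu,\Theta,F_0,\nu,P)$ satisfying \eqref{eq:cmr} and these assumptions. Everything except $P$ is known to the statistician.

We compare lower confidence bounds $L$ for $\psi_0$. Upper bounds are symmetric, so this covers both ends of an equal-tailed interval, and also median-unbiased estimators. The precision of $L$ is described by
\[
H_n(L,t)=P^n\big(\sqrt n(\psi_0-L)\le t\big),\qquad t\ge0.
\]
Larger is better. A Wald bound with asymptotic variance $\sigma^2$ has $H_n(L,t)\to\Phi(t/\sigma-z_\gamma)$.

\begin{definition}[Honesty]
Let $\Nb_n(R)$ be the set of pairs $(P',\theta')$ that satisfy \eqref{eq:cmr} and
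\[
|\theta'-\theta_0|\le R/\sqrt n,\qquad \|dP'/dP-1\|_2\le R/\sqrt n,\qquad \|dP'/dP-1\|_\infty\le n^{-1/4}.
\]
Write $\psi'=P'\mu(\cdot\,;\theta')$ and $\err_n(L,R)=\sup_{\Nb_n(R)}P'^n(L>\psi')$. A procedure $L$ is \emph{honest} on a collection $\mathfrak P$ of problems if $\limsup_n\sup_{\mathfrak P}\err_n(L,R)\le\gamma$ for every $R$.
\end{definition}

Thus the coverage of an honest procedure survives small perturbations that preserve \eqref{eq:cmr}. Its precision may exploit any structure at all, such as sparsity or a pretrained representation.

\subsection{VMM with a Given Kernel}

Write $\vt=(\theta,\psi)$, and let $e$ be the last unit vector of $\R^{b+1}$. The \emph{prior estimate} $\tilde\vt$ from $n$ observations consists of a point $\tilde\theta$ that minimizes $|\E_n[F_0\rho(X;\theta)]|$ to within $n^{-1/2}$, and $\tilde\psi=\E_n[\mu(X;\tilde\theta)]$. A grid search finds it.

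Let $F(z)$ be a bounded matrix function with $m$ columns whose first rows are those of $F_0$. Put
\[
g(x;\vt)=\begin{pmatrix}\mu(x;\theta)-\psi\\ F(z)\rho(x;\theta)\end{pmatrix},\qquad \alpha_n=(\log n)^{-1/2}\quad(n\ge3).
\]
The VMM estimator is
\begin{equation}\label{eq:vmm}
\hat\vt\in\argmin_{\vt\in\Theta\times\R}\ \sup_c\ \E_n[c\tr g(X;\vt)]-\tfrac14\E_n[(c\tr g(X;\tilde\vt))^2]-\tfrac{\alpha_n}4|c|^2 .
\end{equation}
This is the game of \citet{bk} for the matrix-valued kernel $F(z)\tr F(z')$, with one unconditional moment added to define $\psi$. At $\vt_0=(\theta_0,\psi_0)$, let
\[
G=\E[\partial_\vt g],\quad \Gamma=\E[gg\tr],\quad \Omega=G\tr(\Gamma+\alpha_nI)^{-1}G,\quad c_*=(\Gamma+\alpha_nI)^{-1}G\Omega^{-1}e,
\]
and define
\begin{equation}\label{eq:sigma}
\sigma_n^2(F)=e\tr\Omega^{-1}e=\min\{c\tr(\Gamma+\alpha_nI)c:\ G\tr c=e\}.
\end{equation}
The minimum is attained at $c_*$, and it is nonincreasing in $n$. Let $\hat G,\hat\Gamma,\hat c,\hat\sigma$ be the sample versions of $G,\Gamma,c_*,\sigma_n$ at $\tilde\vt$. The VMM confidence bound is
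\[
L_F=\hat\psi-z_\gamma\sqrt{\hat c\tr\hat\Gamma\hat c/n}.
\]
If a required inverse does not exist, set $\hat\sigma=\infty$ and $L_F=-\infty$. We call $F$ \emph{admissible} for $n$ if it has at most $k_0+1+\log n$ rows and $|F|\le\exp(2\sqrt{\log n})$.

\begin{lemma}[Uniform Normality]\label{lem:normal}
Fix $R$. Uniformly over problems, admissible $F$ and $(P',\theta')\in\Nb_n(R)$, we have under $P'^n$
\[
\frac{\sqrt n(\hat\psi-\psi')}{\sqrt{c_*\tr\Gamma c_*}}\Rightarrow N(0,1),\qquad \frac{\hat c\tr\hat\Gamma\hat c}{c_*\tr\Gamma c_*}\to_p1 .
\]
Hence $L_F$ is honest, and $H_n(L_F,t)\ge\Phi(t/\sigma_n(F)-z_\gamma)-o(1)$ uniformly in $t\ge0$. The same holds with $\hat\psi$ replaced by its one-step version $\tilde\psi-\hat c\tr\E_n[g(X;\tilde\vt)]$.
\end{lemma}

So the choice of kernel affects precision but never validity. The question is how small $\sigma_n(F)$ can be made by learning $F$.

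\section{Distilled Kernel VMM}\label{sec:distill}

\subsection{Distilling a Kernel from a Procedure}

Let $S$ be any statistic of $\ell\ge3$ observations, with values in $[-\infty,\infty]$. We measure how $S$ reacts when an artificial observation is inserted at $z$. The construction uses $(2k+1)\ell$ observations.

\begin{enumerate}
\item Compute the prior estimate $\tilde\vt$ from the first $\ell$ observations. With $\rho$ and $\mu$ evaluated at $\tilde\theta$, and moments taken under $\nu(\cdot\mid z)$, set
\begin{equation}\label{eq:q}
q(z,w)=\Cov_\nu(\rho)^{-1}\big(\rho(z,w)-\E_\nu[\rho]\big),\qquad f_0(z)=\E_\nu[\mu q].
\end{equation}
\item Divide the remaining observations into $k$ pools of size $2\ell$. Independently for each pool $j$, draw a threshold $u\sim N(0,1)$ and $\ell$ independent random subsets of the pool, each of size $\ell-1$. For subset $a$, draw $w_a(z)\sim\nu(\cdot\mid z)$. Let $S_a(z)$ be the value of $S$ on that subset together with $(z,w_a(z))$, presented in random order. Set
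\begin{equation}\label{eq:critic}
f_j(z)=\frac1{\sqrt\ell}\sum_{a=1}^\ell\ind{\sqrt\ell\,(S_a(z)-\tilde\psi)>u}\;q(z,w_a(z)).
\end{equation}
The random seeds are independent across $a$ and are stored, so $f_j$ is a fixed function of $z$.
\item Draw $U$ uniformly on $[0,1]$, and put $\tau=\exp(U\sqrt{\log\ell})$ and $f_j^\tau=f_j\ind{|f_j|\le\tau}$. Let $F$ consist of the rows of $F_0$, followed by $f_0\tr$ and $k^{-1/2}(f_1^\tau)\tr,\dots,k^{-1/2}(f_k^\tau)\tr$.
\end{enumerate}

We say that $F$ is \emph{distilled} from $S$. One evaluation of $F$ takes $k\ell$ calls to $S$. For large $n$, $F$ is admissible whenever $\ell\le n$ and $k\le\log n$.

\subsection{Completeness}

\begin{theorem}[Completeness]\label{thm:complete}
For every $\eps>0$ there are $k,R,\ell_0$ and $\delta>0$ with the following property. Take any problem, any $\ell\ge\ell_0$, and any statistic $L$ of $\ell$ observations with $\err_\ell(L,R)\le\gamma+\delta$. Let $F$ be distilled from $L$ with $k$ pools. Then, with probability at least $1-\eps$,
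\begin{equation}\label{eq:complete}
H_\ell(L,t)\le\Phi\big(t/\sigma_\ell(F)-z_\gamma\big)+\eps\qquad\text{for all }t\ge0.
\end{equation}
\end{theorem}

By Lemma~\ref{lem:normal}, VMM attains the Gaussian curve in \eqref{eq:complete}. Once $n$ is a large constant multiple of $\ell$, the training sample is a negligible part of the data, and VMM then has at least the $\sqrt n$-scaled precision that $L$ had at $\ell$. The comparison holds at each $P$ separately, and $L$ need not be asymptotically linear or normal.

The theorem can also be read as a lower bound. If good critics cannot be learned with given resources, then no valid method can be precise with comparable resources.

The reason is the following lemma. Let $\mathcal E_R=\{\sqrt\ell\,|\tilde\vt-\vt_0|\le R\}$, and let $p$ be the standard normal density.

\begin{lemma}[Simulation]\label{lem:sim}
For each $R\ge1$ there is $C_R$ such that the following holds for every problem, every $\ell\ge C_R$, every $k\ge1$ and every statistic $S$. Let $F$ be distilled from $S$, and define
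\[
s=-c_*\tr g(X;\vt_0)/\sigma_\ell^2(F),\qquad dQ_t=(1+ts/\sqrt\ell)\,dP,
\]
where $c_*$ is computed with $\alpha_\ell$. Then $Ps=0$, $\|s\|_2\le1/\sigma_\ell(F)$ and $\|s\|_\infty\le\ell^{1/8}$. Moreover, there is a random variable $\eta_R\ge0$ with
\[
\E[\eta_R\mathbf 1_{\mathcal E_R}]\le C_R\big(k^{-1/2}+(\log\ell)^{-1/4}\big)^{1/4}
\]
such that on $\mathcal E_R$, for every $|t|\le R$, some $(P_t,\theta_t)\in\Nb_\ell(C_R)$, with target $\psi_t$, satisfies
\begin{gather}
|\sqrt\ell(\psi_t-\psi_0)-t|\le\eta_R,\label{eq:sim1}\\
\int\Big|(Q_t^\ell-P_t^\ell)\big(\sqrt\ell(S-\tilde\psi)>u\big)\Big|\,p(u)\,du\le\eta_R.\label{eq:sim2}
\end{gather}
\end{lemma}

The family $Q_t$ is, up to regularization, least favorable for the finitely many moments in $F$. It generally violates \eqref{eq:cmr}, so it is not a legitimate submodel. The lemma says that $S$ cannot tell it from a legitimate one. The violation is nearly orthogonal to the distilled critics, and these critics describe all the ways in which $S$ responds when the violation is repaired.

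\subsection{Efficiency of Point Estimators}

Consider a sequence of problems indexed by $\ell$. Call estimators $S_\ell$ \emph{uniformly regular} with limit law $\mathcal L$ if $\sqrt\ell(S_\ell-\psi')\Rightarrow\mathcal L$ under $P'^\ell$, for every $R$ and every sequence $(P',\theta')\in\Nb_\ell(R)$. Let $\sigma_{\mathcal L}$ be the supremum of the $\sigma\ge0$ for which $\mathcal L$ is the convolution of $N(0,\sigma^2)$ with some probability law. In particular, $\sigma_{\mathcal L}^2$ is at most the variance of $\mathcal L$.

\begin{theorem}[Convolution]\label{thm:conv}
Let $S_\ell$ be uniformly regular with limit law $\mathcal L$. Let $F$ be distilled from $S_\ell$ with $k$ pools, where $k\to\infty$ arbitrarily slowly. Then $\sigma_\ell(F)\le\sigma_{\mathcal L}+o_p(1)$.
\end{theorem}

The classical convolution theorem finds inside $\mathcal L$ a Gaussian factor that may be unattainable. Theorem~\ref{thm:conv} finds a factor that VMM attains using calls to the estimator itself.

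\section{Universal VMM}\label{sec:univ}

Let $L^{(1)},L^{(2)},\dots$ be any list of procedures, each defined for all sample sizes and all problems in a collection $\mathfrak P$. We do not know which of them are honest. Fix a small $\eps_0>0$, and let $k$ be given by Theorem~\ref{thm:complete} at $\eps_0$. Define $L^*$ as follows.
\begin{enumerate}
\item Split the $n$ observations into parts of sizes $\lfloor\eps_0n\rfloor$, $\lfloor\eps_0n\rfloor$ and $n'=n-2\lfloor\eps_0n\rfloor$.
\item On the first part, distill $F^{i,\ell}$ from $L^{(i)}$ at sample size $\ell$, for every $i\le n$ and every $\ell\ge3$ with $(2k+1)\ell\le\eps_0n$. The same data are reused for all pairs $(i,\ell)$.
\item On the second part, select the candidate $F$ with the smallest $\hat\sigma$, using $\alpha_{n'}$.
\item On the third part, report $L_F$ in its one-step version.
\end{enumerate}

\begin{theorem}[Universal Efficiency]\label{thm:univ}
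For every $\eps>0$ there are $\eps_0>0$ and an integer $J$, not depending on the list or on $\mathfrak P$, such that the following hold.
\begin{enumerate}
\item[(a)] $L^*$ is honest on $\mathfrak P$.
\item[(b)] For every $L^{(i)}$ that is honest on $\mathfrak P$ there is $n_i$ such that, for every problem in $\mathfrak P$,
\[
H_n(L^*,t)\ge H_n(L^{(i)},t)-\eps\qquad\text{for all }t\ge0
\]
holds at every $n\ge n_i$ outside a union of at most $J$ intervals of the form $[x,2x]$.
\end{enumerate}
\end{theorem}

The exceptional intervals depend on the problem and on $i$, but their number does not. They can occur only where $L^{(i)}$ is markedly more precise per observation than it was at all sample sizes smaller by a constant factor. Neither $J$ nor $n_i$ depends on the problem, so the statement is uniform in the dimension of $Z$.

The procedure makes $O(kn^4)$ calls to members of the list. Suppose an observation has size $d$. Count arithmetic and standard random draws as single steps, and suppose that the known functions, draws from $\nu$ and the moments in \eqref{eq:q} can be computed in polynomial time. Take the list of all programs, each stopped after $(nd)^a$ steps. Then $L^*$ runs in polynomial time, with a larger exponent than $a$, and Theorem~\ref{thm:univ} compares it with \emph{every} honest procedure that runs in time $(nd)^a$.

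Selecting the tightest bound on the list would not work, because most programs are invalid. Distillation removes the need to check validity. An invalid program can only contribute a useless kernel.

\section{Inference without Identification}\label{sec:test}

We now drop Assumptions~\ref{a:smooth}--\ref{a:target}. Fix a value of $\theta$, write $\rho=\rho(\cdot\,;\theta)$ and $\bar\rho(z)=\E[\rho\mid Z=z]$, and consider the null hypothesis $\bar\rho=0$. We assume only that $|\rho|\le\kappa$ and $\Cov_{\nu(\cdot\mid z)}(\rho)\succeq I/\kappa$. This allows weak instruments, discontinuous residuals and misspecified models.

Given a critic $f$ and $\ell$ observations, the \emph{critic test} rejects when
\begin{equation}\label{eq:ttest}
\sqrt\ell\,\E_\ell[f\tr\rho]+\sqrt\alpha\,\xi>z_\gamma\sqrt{\E_\ell[(f\tr\rho)^2]+\alpha},
\end{equation}
where $\xi\sim N(0,1)$ is independent of the data. This is a one-sided $t$-test with the VMM normalization. The small jitter offsets the regularizer.

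\begin{theorem}[Completeness for Tests]\label{thm:test}
For every $\eps>0$ there are $\alpha,\delta>0$ and $M,\ell_0$ with the following property. Let $\phi$ be a test based on $\ell\ge\ell_0$ observations, with level at most $\gamma$ at every null law satisfying $P(\cdot\mid z)\ge\nu(\cdot\mid z)/(2\kappa)$. Then there is a rule that learns a critic $\hat f$ from $M\ell$ observations such that the test \eqref{eq:ttest}, applied to $\ell$ further observations, has
\begin{enumerate}
\item[(a)] level at most $\gamma+\eps$ at every null law, for every realization of $\hat f$;
\item[(b)] power at least $P^\ell\phi-\eps$ at every $P$ with $P(\cdot\mid z)\ge\nu(\cdot\mid z)/\kappa$ and $\|\bar\rho\|_\infty\le\delta$.
\end{enumerate}
\end{theorem}

Because $\delta$ does not shrink with $\ell$, part (b) includes alternatives that an oracle would detect with certainty but that are barely detectable from the data, as happens with very many instruments. Because of (a), the training sample can help only through the correlation of $\hat f$ with the residual. Unlike the earlier construction, this learning rule is not claimed to run in polynomial time.

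\section{Examples}\label{sec:ex}

\subsection{Instrumental Variables and Randomized Trials}

In Example~\ref{ex:iv}, suppose that the conditional density of $(T,Y)$ is bounded below on some known box. Taking $\nu$ uniform on the box gives $\Var_\nu(\rho)\ge\Var_\nu(Y)$, so Assumption~\ref{a:overlap} holds. For discrete data it suffices that two known points $(t,y)$ and $(t,y')$ have conditional probabilities bounded below.

In Example~\ref{ex:rct}, let $Y$ be binary, and let $\pi(Z)$ and $P(Y=1\mid A,Z)$ be bounded away from zero and one. All four assumptions then hold with $\nu$ uniform on $\{0,1\}^2$. Here VMM is augmented inverse probability weighting. Theorem~\ref{thm:complete} says that every honest method of covariate adjustment is matched by this estimator with a learned augmentation term, for covariates of any dimension.

\subsection{A Problem Where the Classical Bound Is Infeasible}

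Let $Z=(Z_0,Z_1)$ be uniform on $\{\pm1\}\times\{0,1\}^d$, and let $\chi_y(Z_1)=(-1)^{y\cdot Z_1}$ for an unknown $y\in\{0,1\}^d$. Fix $\pi_0,\lambda\in(0,1)$. A \emph{noisy label} is $\chi_y(Z_1)$ multiplied by an independent sign with mean $\lambda$. Let $T$ equal $Z_0$ with probability $\pi_0$, and a noisy label otherwise. Then
\[
\E[T\mid Z]=\pi_0Z_0+\pi_1\chi_y(Z_1),\qquad \pi_1=(1-\pi_0)\lambda .
\]
Let $Y$ be an independent uniform sign, and take $\rho=Y-\theta T$, $\mu=\theta$, $\Theta=[-1,1]$, $F_0=Z_0$ and $\nu$ uniform. Our assumptions hold with $\kappa$ independent of $d$. Chamberlain's bound is $1/(\pi_0^2+\pi_1^2)$, and exhaustive search for $y$ on a small part of the sample attains it when $n/d\to\infty$.

\begin{corollary}\label{cor:lpn}
Assume that learning parity with noise is hard: every randomized polynomial-time algorithm recovers a uniformly random $y$ from noisy labels with probability tending to zero. Let $L$ run in polynomial time and be honest on these problems, and let $n=n(d)\to\infty$ be a polynomial. Then, for all $t,\eps>0$, the fraction of $y$ with $H_n(L,t)>\Phi(\pi_0t-z_\gamma)+\eps$ tends to zero.
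\end{corollary}

The best variance available in polynomial time is therefore exactly $1/\pi_0^2$, which can exceed Chamberlain's bound by any factor. In particular, Theorem~\ref{thm:univ} could not have been proved by attaining that bound.

\section{Related Work}\label{sec:rel}

\subsection{Efficiency in Conditional Moment Problems}

\citet{chamberlain} obtains the efficiency bound by approximating \eqref{eq:cmr} with finitely many moments. Estimators that attain it at a fixed distribution include those of \citet{newey}, \citet{aichen} and \citet{bk}. \citet{ccl} show that split-sample learned instruments give valid inference, and that they are efficient when the learner is consistent for the optimal instrument. Lemma~\ref{lem:normal} is a uniform version of such results. Recent work on kernel criteria and learned instruments includes \citet{lls} and \citet{yu}. To our knowledge, none of this work shows that learned critics are optimal when they fall short of the classical bound. \citet{rr} argue that asymptotic theory should address this high-dimensional regime.

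The closest statistical antecedent is \citet{klaassen}, who shows that the influence function of a locally asymptotically linear estimator can be estimated consistently. We take from that work the idea of extracting an influence function from a procedure. Theorem~\ref{thm:complete} assumes only coverage, so the procedure need not have an influence function. It also returns functions of $Z$ alone, which keeps VMM valid and makes Theorem~\ref{thm:univ} possible.

\subsection{Reductions from Testing to Learning}

\citet{vadhan} and \citet{kl} convert refutation algorithms into learners. \citet{mpv} and \citet{dt}, building on \citet{ttv}, describe how well small circuits distinguish two product distributions by passing to indistinguishable proxies. Lemma~\ref{lem:sim} has the same spirit. Those simulation results concern circuits that may depend on the two distributions. Here the null is composite, $P$ is unknown, and the critic must be learned from a constant multiple of the original sample.

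\subsection{Sources of the Techniques}

The critics \eqref{eq:critic} use subsample aggregation \citep{by}, which we analyze by the decomposition of \citet{h48}. The identity behind Theorem~\ref{thm:test} is related to the description by \citet{h77} of statistics that have mean zero under moment restrictions. Bounding confidence limits through the Neyman--Pearson lemma follows \citet{pfanzagl}. The universal procedure combines enumeration of programs \citep{levin} with selection by estimated variance \citep{rvdl}. Counting exceptional sizes by a monotonicity argument resembles \citet{blasiok}.

\section{Conclusion}

Under overlap, the precision that any valid method achieves in a conditional moment problem can be achieved by VMM with a learned kernel, at comparable cost. This holds whether or not the classical bound is feasible, and it yields one procedure that competes with all algorithms of a given running time.

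The results describe what is possible, and we do not propose the universal procedure for practice. Our constants are very large and our error rates are logarithmic. The proofs rely on overlap and on a finite-dimensional $\theta$. We leave open whether the exceptional sample sizes in Theorem~\ref{thm:univ} can be removed, and whether Theorem~\ref{thm:test} has a polynomial-time version with the same sample cost.

\appendix

\section{Additional Definitions}

Let $q$ be as in \eqref{eq:q}, with $\rho$ evaluated at a fixed parameter value. Then $|q|\le2\kappa^2$, $\int q\,d\nu=0$ and $\int\rho q\tr d\nu=I$ at every $z$. For functions $h(x)\in\R$ and $r(z)\in\R^m$, and for $v\in[0,1]$, define
\[
(\sV h)(z)=\int h(z,w)q(z,w)\,\nu(dw\mid z),\qquad \Delta_rh=\ip r{\sV h},\qquad \sK_vh=h-v\rho\tr\sV h .
\]
The operator $\sV$ annihilates constants, so $\Delta_r$ is a signed measure of total mass zero. Overlap gives
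\begin{equation}\label{eq:delta}
|d\Delta_r/dP|\le2\kappa^3|r(Z)|,\qquad \|\sV h\|_2\le2\kappa^{5/2}\|h\|_2 .
\end{equation}
Tensor products of operators and measures act on one argument at a time.

Let $A$ be a symmetric square-integrable function of $a$ observations, possibly with values in a Hilbert space. Its Hoeffding kernels under $P$ are $A_i=((I-P)^{\otimes i}\otimes P^{a-i})A$. Let $U_NA$ be the average of $A$ over all $a$-subsets of $N\ge a$ independent draws from $P$. Hoeffding's decomposition gives
\begin{equation}\label{eq:hoeff}
\sum_{i=0}^a\binom ai\|A_i\|^2=\|A\|^2,\qquad
\E\|U_NA\|^2=\sum_{i=0}^a\frac{\binom ai^2}{\binom Ni}\|A_i\|^2\le\sum_{i=0}^a\Big(\frac aN\Big)^i\binom ai\|A_i\|^2 ,
\end{equation}
where the norms of $A$ and $A_i$ are $L_2$ norms. If operators $\mathsf T_1,\dots,\mathsf T_i$ annihilate constants, then
\begin{equation}\label{eq:kill}
(\mathsf T_1\otimes\dots\otimes\mathsf T_i\otimes P^{a-i})A=(\mathsf T_1\otimes\dots\otimes\mathsf T_i)A_i .
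\end{equation}

\section{Additional Technical Lemmas}

\begin{lemma}[Baseline Bounds]\label{lem:base}
Under any law in $\Nb_n(R)$, $\E|\tilde\vt-\vt_0|\le C(1+R)/\sqrt n$. For every $F$ containing $F_0$, we have $\Omega\succeq I/\sigma_+^2$ and $\kappa^{-2}\le c_*\tr\Gamma c_*\le\sigma_n^2(F)\le\sigma_+^2$, for a constant $\sigma_+$.
\end{lemma}

\begin{proof}
Let $D_n=\sup_\theta|(\E_n-P)F_0\rho(\cdot\,;\theta)|$. Dudley's entropy bound for a bounded Lipschitz parametric class, together with $\|dP'/dP-1\|_2\le R/\sqrt n$, gives $\E D_n\le C(1+R)/\sqrt n$. Assumption~\ref{a:base} gives $|\tilde\theta-\theta_0|\le\kappa(2D_n+n^{-1/2})$. The bound for $\tilde\psi$ follows because $\mu$ is bounded and Lipschitz.

Assumption~\ref{a:base} also gives $|\E[F_0\nabla\rho]h|\ge|h|/\kappa$ for $h\in\R^b$. Hence the first $1+k_0$ rows of $G$ have smallest singular value bounded below. The corresponding block of $\Gamma+\alpha_nI$ is bounded above. Restricting $c$ to these coordinates in $h\tr\Omega h=\sup_c\{2c\tr Gh-c\tr(\Gamma+\alpha_nI)c\}$ proves $\Omega\succeq I/\sigma_+^2$.

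Finally, $G\tr c_*=e$ means that $-c_*\tr g=\mu-\psi_0-f\tr\rho$ for some bounded $f$ with $\E[f\tr\nabla\rho]=\E[\nabla\mu]$. Assumption~\ref{a:target} gives the lower bound.
\end{proof}

\begin{lemma}[Power Bound]\label{lem:np}
For all $T,\eps>0$ there is $\delta\in(0,1)$ such that the following holds. If $Ps=0$, $\|s\|_2\le T$, $\|s\|_\infty\le\delta\sqrt\ell$ and $dQ=(1+s/\sqrt\ell)dP$, then every test $\phi$ satisfies
\[
P^\ell\phi\le\Phi\big(\Phi^{-1}(Q^\ell\phi)+\|s\|_2\big)+\eps .
\]
\end{lemma}

\begin{proof}
Otherwise there is a sequence of counterexamples with $\delta\to0$, $\|s\|_2\to v$ and $Q^\ell\phi\to\gamma'$. Taylor's theorem and Lindeberg's theorem give, under $P^\ell$,
\begin{equation}\label{eq:lan}
\log\frac{dQ^\ell}{dP^\ell}=\frac1{\sqrt\ell}\sum_{i=1}^\ell s(X_i)-\frac{v^2}2+o_p(1)\Rightarrow N(-v^2/2,v^2).
\end{equation}
For every $\lambda>0$ we have $P^\ell\phi\le\lambda Q^\ell\phi+P^\ell(1-\lambda\,dQ^\ell/dP^\ell)_+$. Pass to the limit and take the infimum over $\lambda$. The result is the Gaussian Neyman--Pearson power $\Phi(\Phi^{-1}(\gamma')+v)$. This function is continuous on $[0,1]\times[0,T]$, which gives a contradiction.
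\end{proof}

The next lemma shows that a pool of $O(\ell)$ observations is enough to keep the critics bounded in mean square.

\begin{lemma}[Size of the Critics]\label{lem:size}
Assume $|\rho|\le\kappa$ and overlap. Let $\phi$ be a symmetric $[0,1]$-valued function of $\ell$ observations. Regard $A^v=\sqrt\ell\,(\sV\otimes\sK_v^{\otimes(\ell-1)})\phi$ as a function of $\ell-1$ observations with values in $L_2(P_Z;\R^m)$.
\begin{enumerate}
\item[(a)] $\E\|U_{2\ell}A^0\|_2^2\le C$.
\item[(b)] There is an integer $M_0$ such that, if $\|\bar\rho\|_\infty\le1/(4\kappa^3)$, then $f=U_{M_0\ell}\int_0^1A^v\,dv$ satisfies
\[
\E\|f\|_2^2\le C,\qquad \E\ip f{\sqrt\ell\,\bar\rho}^2\le C .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $P_v=P\sK_v=P-v\Delta_{\bar\rho}$ and $\sB_v=(I-P)\sK_v$, with derivative $\dot\sB=-(I-P)\rho\tr\sV$. In part (a) we use only $v=0$. In part (b), \eqref{eq:delta} shows that $P_v$ is a probability law with $1/2\le dP_v/dP\le3/2$. In both cases $\sV$, $\sB_v$ and $\dot\sB$ annihilate constants and have norm at most some $C_1\ge1$ from $L_2(P_v)$ to $L_2(P)$.

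Let $\phi_{v,i}$ be the Hoeffding kernels of $\phi$ under $P_v$. By \eqref{eq:hoeff}, their squared $L_2(P_v^i)$ norms are at most $1/\binom\ell i$. By \eqref{eq:kill}, the kernels of $A^v$ under $P$ are
\[
A^v_i=\sqrt\ell\,(\sV\otimes\sB_v^{\otimes i}\otimes P_v^{\ell-1-i})\phi=\sqrt\ell\,(\sV\otimes\sB_v^{\otimes i})\phi_{v,i+1}.
\]
Since $\ell\binom{\ell-1}i=(i+1)\binom\ell{i+1}$, \eqref{eq:hoeff} yields
\[
\E\|U_NA^v\|_2^2\le C_1^2\sum_{i\ge0}(i+1)(\ell/N)^i\|\sB_v\|^{2i}.
\]
Part (a) follows from $\|\sB_0\|\le1$. The first bound in (b) follows from Jensen's inequality if $M_0\ge2C_1^2$.

For the second bound, $\ip f{\sqrt\ell\bar\rho}$ is a scalar $U$-statistic with Hoeffding kernels
\[
h_i=\ell\int_0^1(\Delta_{\bar\rho}\otimes\sB_v^{\otimes i}\otimes P_v^{\ell-1-i})\phi\,dv,\qquad 0\le i\le\ell-1 .
\]
We remove the factor $\ell$ by integrating by parts. Let $a_i(v)=(\sB_v^{\otimes i}\otimes P_v^{\ell-i})\phi$. By symmetry of $\phi$,
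\[
a_i'(v)=b_i(v)-(\ell-i)(\Delta_{\bar\rho}\otimes\sB_v^{\otimes i}\otimes P_v^{\ell-1-i})\phi,
\]
where $b_i(v)$ is the sum of the $i$ terms obtained from $a_i(v)$ by replacing one $\sB_v$ with $\dot\sB$. By \eqref{eq:kill}, $a_i(v)$ and each of these terms have norm at most $C_1^i\binom\ell i^{-1/2}$. Using $\ell/(\ell-i)\le i+1$, we obtain
\[
\|h_i\|=\frac\ell{\ell-i}\Big\|a_i(0)-a_i(1)+\int_0^1b_i(v)\,dv\Big\|\le(i+1)(i+2)\,C_1^i\binom\ell i^{-1/2}.
\]
Now \eqref{eq:hoeff} bounds the second moment by $\sum_i2^{-i}(i+1)^2(i+2)^2<\infty$.
\end{proof}

The last lemma says that a function nearly orthogonal to $k$ sampled critics is nearly orthogonal to a fresh one. The function may depend on the sampled critics, and the fresh critic may be trained under a nearby law.

\begin{lemma}[Fresh Critics]\label{lem:fresh}
Let $f$ be a random function of $z$, built from $N$ independent observations and independent seeds. Fix $r_*\in L_2$, $R\ge1$ and $B,\Lambda,\tau_0>0$. Suppose that $\E\|f\|_2^2\le R^2$ and $\E\ip f{r_*}^2\le R^2$ when the observations have law $P$. Let $f_1,\dots,f_k$ be independent copies under $P$, let $\tau=\tau_0e^{\Lambda U}$ with $U$ independent and uniform on $[0,1]$, and let $F_1$ have rows $k^{-1/2}(f_j^\tau)\tr$.

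There is a function $\zeta\ge0$ of $(f_1,\dots,f_k,\tau)$ with $\E\zeta\le C_R(k^{-1/2}+B/\Lambda)$ such that
\[
\E_{P'}|\ip fr|\le C_R\big(|P(F_1r)|+\zeta\big)^{1/4}
\]
simultaneously for all $r$ and all laws $P'$ with
\[
\|r-r_*\|_2\le R,\quad\|r\|_\infty\le B\tau,\quad\|dP'/dP-1\|_\infty\le1,\quad\|dP'/dP-1\|_2\le R/\sqrt N .
\]
Here $\E_{P'}$ averages only over a fresh $f$ whose observations have law $P'$.
\end{lemma}

\begin{proof}
Let $\E_f$ average over a fresh copy under $P$. Define
\[
\zeta_1=\sup_{\|r-r_*\|_2\le R}\Big|\E_f\big[|\ip{f^\tau}r|\wedge1\big]-\frac1k\sum_{j=1}^k|\ip{f_j^\tau}r|\wedge1\Big|,\qquad
\zeta_2=B\tau\,\E_fP\big(|f|\ind{|f|>\tau}\big).
\]
Condition on $\tau$. Apply symmetrization, and then the contraction inequality to the $1$-Lipschitz maps $x\mapsto|x+\ip{f_j^\tau}{r_*}|\wedge1$. With independent signs $\epsilon_j$, this gives
\[
\E\zeta_1\le2k^{-1/2}+4R\,\E\Big\|\frac1k\sum_j\epsilon_jf_j^\tau\Big\|_2\le(2+4R^2)k^{-1/2}.
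\]
The density of $\tau$ at $y$ is at most $1/(\Lambda y)$, so $\E[\tau\ind{\tau<x}]\le x/\Lambda$ for every $x\ge0$. Fubini's theorem gives $\E\zeta_2\le BR^2/\Lambda$. Set $\zeta=\zeta_1+\zeta_2$.

Fix $r$ and $P'$, and put $Y=|\ip fr|$ and $y=\E_f[Y\wedge1]$. By the definitions and Cauchy--Schwarz,
\[
y\le\frac1k\sum_j|\ip{f_j^\tau}r|+\zeta\le|P(F_1r)|+\zeta .
\]
Also $\E_fY^2\le(R+R^2)^2$. Splitting at $Y=1$ and using H\"older's inequality,
\[
\E_fY^{4/3}\le y+(\E_fY^2)^{2/3}y^{1/3}\le C_Ry^{1/3}.
\]
Writing $\omega=dP'/dP-1$, we have $P(1+\omega)^4\le1+11\|\omega\|_2^2$. The likelihood ratio of $N$ observations therefore has fourth moment at most $e^{11R^2}$. H\"older's inequality with exponents $4$ and $4/3$ gives $\E_{P'}Y\le C_Ry^{1/4}$.
\end{proof}

\section{Omitted Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:normal}]
It suffices to consider an arbitrary sequence of problems, admissible $F$ and pairs $(P',\theta')$. Write $\tilde O_p(x)$ for $O_p(xn^{o(1)})$. The number of rows of $F$, its supremum norm and $1/\alpha_n$ are all $n^{o(1)}$. Put $\hat g(\vt)=\E_n[g(X;\vt)]$ and $\vt'=(\theta',\psi')$, so that $|\vt'-\vt_0|=O(n^{-1/2})$. The objective in \eqref{eq:vmm} equals $\hat g\tr(\hat\Gamma+\alpha_nI)^{-1}\hat g$.

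Since $P'g(\cdot\,;\vt')=0$, we have $\hat g(\vt')=\tilde O_p(n^{-1/2})$. Comparing objective values gives $\hat g(\hat\vt)=\tilde O_p(n^{-1/2})$. The baseline coordinates and the bound on $D_n$ in Lemma~\ref{lem:base} give $\hat\theta-\theta_0=\tilde O_p(n^{-1/2})$. The first coordinate then gives the same rate for $\hat\psi$. In particular, $\hat\vt$ is interior with probability tending to one.

By Chebyshev's inequality and Assumption~\ref{a:smooth}, $\hat\Gamma=\Gamma+\tilde O_p(n^{-1/2})$, and $\partial_\vt\hat g=G+\tilde O_p(n^{-1/2})$ on the convex hull of $\hat\vt,\tilde\vt,\vt'$. Expanding the first-order condition around $\vt'$ and using $\Omega\succeq I/\sigma_+^2$, we get
\[
\hat\psi-\psi'=-c_*\tr\hat g(\vt')+\tilde O_p(1/n).
\]
The one-step version has the same expansion, because $\hat c=c_*+\tilde O_p(n^{-1/2})$ and $G\tr c_*=e$.

Under $P'$, the summands $c_*\tr g(X;\vt')$ are centered and bounded by $n^{o(1)}$. Their variance is $c_*\tr\Gamma c_*+o(1)$, which is bounded above and below by Lemma~\ref{lem:base}. Lindeberg's theorem gives normality, and the estimates above give consistency of $\hat c\tr\hat\Gamma\hat c$. The claim about $H_n$ follows from $c_*\tr\Gamma c_*\le\sigma_n^2(F)$.
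\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
Write $\alpha=\alpha_\ell$ and $\sigma=\sigma_\ell(F)$. Constants may depend on $R$, and $\ell$ is large. We have $1\le\tau\le\exp(\sqrt{\log\ell})$ and $|F|\le C\tau$. By \eqref{eq:sigma},
\[
c_*\tr\Gamma c_*+\alpha|c_*|^2=\sigma^2 .
\]
This gives $\|s\|_2\le1/\sigma\le\kappa$ and $\|s\|_\infty\le C\tau/\sqrt\alpha\le\ell^{1/8}$. Also $Ps=0$ by \eqref{eq:cmr}. From now on, condition on a prior estimate in $\mathcal E_R$ and let $|t|\le R$.

\emph{Step 1: the tilted law nearly satisfies the distilled moments.}
Let $h=\Omega^{-1}e/\sigma^2$. Its last coordinate is one, $|h|\le C$, and $Gh=(\Gamma+\alpha I)c_*/\sigma^2$. Define $\theta_t$ by
\[
\vt_t=\vt_0+th/\sqrt\ell=(\theta_t,\ \psi_0+t/\sqrt\ell).
\]
Taylor's theorem gives
\begin{equation}\label{eq:small}
\sqrt\ell\,Q_tg(\cdot\,;\vt_t)=tGh-t\Gamma c_*/\sigma^2+O(\tau/\sqrt\ell)=t\alpha c_*/\sigma^2+O(\tau/\sqrt\ell)=O(\sqrt\alpha).
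\end{equation}
These bounds are in Euclidean norm and do not depend on $k$.

\emph{Step 2: repairing the conditional restriction.}
Define
\[
r_0(z)=\E[(\sqrt\ell+ts)\,\rho(X;\theta_t)\mid Z=z],\qquad D(z)=\int\rho(z,w;\theta_t)\,q(z,w)\tr\nu(dw\mid z).
\]
By \eqref{eq:cmr}, $|r_0|\le C(1+\E[|s|\mid Z])$. Since $|\theta_t-\tilde\theta|\le C/\sqrt\ell$, we have $D=I+O(\ell^{-1/2})$ uniformly in $z$. Let $r=D^{-1}r_0$. The vector $P(Fr_0)$ is the lower block of the left side of \eqref{eq:small}. Hence
\begin{equation}\label{eq:r}
\|r\|_2\le C,\qquad\|r\|_\infty\le C\tau/\sqrt\alpha,\qquad|P(Fr)|\le C\sqrt\alpha .
\end{equation}
Put $P_{t,v}=Q_t-v\Delta_r/\sqrt\ell$ for $v\in[0,1]$, and $P_t=P_{t,1}$. By \eqref{eq:delta} and \eqref{eq:r}, these are probability laws. Their densities with respect to $P$ differ from one by at most $C/\sqrt\ell$ in $L_2$ and $\ell^{-1/4}$ in $L_\infty$. For every bounded $f(z)$,
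\[
\sqrt\ell\,P_t[f\tr\rho(\cdot\,;\theta_t)]=\ip f{r_0}-\ip f{Dr}=0 .
\]
So $(P_t,\theta_t)$ satisfies \eqref{eq:cmr} exactly and belongs to $\Nb_\ell(C)$. Its target satisfies
\[
\sqrt\ell(\psi_t-\psi_0)-t=\sqrt\ell\,Q_t\big[\mu(\cdot\,;\theta_t)-\psi_0-t/\sqrt\ell\big]-\ip r{\sV\mu(\cdot\,;\theta_t)}.
\]
The first term is the first coordinate of \eqref{eq:small}. The inner product equals $\ip r{f_0}+O(\ell^{-1/2})$, and $f_0\tr$ is a row of $F$. Both terms are therefore $O(\sqrt\alpha)$.

\emph{Step 3: the statistic does not notice the repair.}
Let $\phi_u$ be the conditional probability, given $\ell$ observations, that $\sqrt\ell(S-\tilde\psi)>u$ when they are presented in random order. It is symmetric. Let $f$ be a fresh critic of the form \eqref{eq:critic}. Given its pool and its threshold $u$, its mean is $U_{2\ell}A^0$, with $A^0$ as in Lemma~\ref{lem:size} for $\phi=\phi_u$. Its conditional variance at each $z$ is at most $4\kappa^4$. Thus $\E\|f\|_2^2\le C$ under $P$.

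Differentiating the product measure gives
\[
\frac d{dv}P_{t,v}^\ell\phi_u=-\sqrt\ell\,(\Delta_r\otimes P_{t,v}^{\ell-1})\phi_u=-\E_{P_{t,v}}\big[\ip fr\mid u\big].
\]
The left side of \eqref{eq:sim2} is therefore at most $\sup_v\E_{P_{t,v}}|\ip fr|$. Apply Lemma~\ref{lem:fresh} with $N=2\ell$, $r_*=0$, $\tau_0=1$, $\Lambda=\sqrt{\log\ell}$ and $B=C/\sqrt\alpha$. By \eqref{eq:r}, the supremum is at most $C(\sqrt\alpha+\zeta)^{1/4}$, simultaneously for all $|t|\le R$. Both $\sqrt\alpha$ and $B/\Lambda$ are $O((\log\ell)^{-1/4})$. Taking $\eta_R=C(\sqrt\alpha+\zeta)^{1/4}$ and using Jensen's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Write $\sigma=\sigma_\ell(F)\in[1/\kappa,\sigma_+]$. Choose $T>0$ with $\Phi(T/\sigma_+-z_\gamma)\ge1-\eps$. Then \eqref{eq:complete} is automatic for $t>T$. By Lemma~\ref{lem:base}, choose $R_0\ge T+2$ with $\Pr(\mathcal E_{R_0})\ge1-\eps/2$, and let $R$ be the constant $C_{R_0}$ of Lemma~\ref{lem:sim}. Let $\delta<(1-\gamma)/2$ be small, and put $p_0=p(2R_0)$. For large $k$ and $\ell_0$, Markov's inequality shows that, with probability at least $1-\eps$, the event $\mathcal E_{R_0}$ occurs and $\eta_{R_0}\le\delta^2p_0$. We work on this event.

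Fix $t\in[0,T]$, and apply Lemma~\ref{lem:sim} to $S=L$ at $t'=-(t+2\delta)$. By \eqref{eq:sim1}, $\psi_{t'}\le\psi_0-(t+\delta)/\sqrt\ell$. For $x\in(t,t+\delta)$, let $E_x=\{L>\psi_0-x/\sqrt\ell\}$. Then
\[
\{\sqrt\ell(\psi_0-L)\le t\}\subset E_x\subset\{L>\psi_{t'}\}.
\]
The events $E_x$ correspond to the thresholds $u=\sqrt\ell(\psi_0-\tilde\psi)-x$, which fill an interval of length $\delta$ in $[-2R_0,2R_0]$. By \eqref{eq:sim2}, some such $x$ satisfies
\[
Q_{t'}^\ell(E_x)\le P_{t'}^\ell(E_x)+\delta\le\gamma+2\delta .
\]
For large $\ell_0$, Lemma~\ref{lem:np} with the score $t's$ gives
\[
H_\ell(L,t)\le P^\ell(E_x)\le\Phi\big(\Phi^{-1}(\gamma+2\delta)+(t+2\delta)/\sigma\big)+\delta .
\]
Since $\sigma\ge1/\kappa$, this implies \eqref{eq:complete} when $\delta$ is small enough in terms of $\eps,\gamma,\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Suppose that $\Pr(\sigma_\ell(F)>\sigma_{\mathcal L}+\eps)\ge\eps$ along a subsequence. Choose an integer $R_0$ with $\Pr(\mathcal E_{R_0})\ge1-\eps/2$. For each integer $R\ge R_0$, $\eta_R\mathbf 1_{\mathcal E_{R_0}}\to_p0$. By a diagonal argument we can fix realizations of the distillation in $\mathcal E_{R_0}$ for which $\sigma_\ell(F)>\sigma_{\mathcal L}+\eps$ and $\eta_R\to0$ for every such $R$. Pass to a further subsequence on which $\sqrt\ell(\tilde\psi-\psi_0)$ converges and $\|s\|_2\to v\le1/(\sigma_{\mathcal L}+\eps)$.

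Fix $t$. Regularity and \eqref{eq:sim1} give $\sqrt\ell(S_\ell-\psi_0)-t\Rightarrow\mathcal L$ under $P_t^\ell$. By \eqref{eq:sim2} and the monotonicity of distribution functions, the same holds under $Q_t^\ell$. By \eqref{eq:lan}, the experiments $(Q_t^\ell)$ are locally asymptotically normal with information $v^2$.

If $v=0$, then $Q_t^\ell-P^\ell\to0$ in total variation, so $\mathcal L$ is invariant under translation. This is impossible. If $v>0$, we use H\'ajek's convolution theorem \citep[Theorem 3.11.2]{vw}: in a locally asymptotically normal family with information $v^2$, an estimator of $t$ whose error has the same limit law under every $t$ has $N(0,v^{-2})$ as a convolution factor of that law. Thus $\sigma_{\mathcal L}\ge1/v\ge\sigma_{\mathcal L}+\eps$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
For large $n$, every candidate is admissible for $n'$, whatever the data and the list. Also $\Nb_n(R)\subset\Nb_{n'}(R)$. Conditioning on the first two parts and applying Lemma~\ref{lem:normal} proves (a).

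For (b), we first check the selection step. Given the first part, there are at most $n^2$ candidates. For each, the sample versions of $G$ and $\Gamma$ at $\vt_0$ are averages of variables bounded by $n^{o(1)}$. Hoeffding's inequality and a union bound make all their errors $n^{-1/2+o(1)}$ with probability tending to one. Substituting the prior estimate adds $\tilde O_p(n^{-1/2})$ to all of them simultaneously. Since $\Gamma+\alpha_{n'}I\succeq\alpha_{n'}I$ and $\Omega\succeq I/\sigma_+^2$, it follows that $\max_F|\hat\sigma-\sigma_{n'}(F)|\to_p0$. So the selected candidate $F^*$ satisfies, uniformly over problems,
\begin{equation}\label{eq:select}
\sigma_{n'}(F^*)\le\min_{i,\ell}\sigma_\ell(F^{i,\ell})+o_p(1).
\end{equation}

Let $L=L^{(i)}$ be honest. There is $\ell_1$ such that Theorem~\ref{thm:complete}, with tolerance $\eps_0$, applies to $L$ for every $\ell\ge\ell_1$ and every problem in $\mathfrak P$. Fix a problem. For $\ell\ge\ell_1$, let $v_\ell$ be the largest $v\in[1/\kappa,\sigma_+]$ such that
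\[
H_\ell(L,t)\le\Phi(t/v-z_\gamma)+\eps_0\qquad\text{for all }t\ge0 .
\]
The set of such $v$ is closed and nonrandom. Theorem~\ref{thm:complete} shows that it is nonempty, and that $\sigma_\ell(F^{i,\ell})\le v_\ell$ with probability at least $1-\eps_0$.

Let $M=\lceil(2k+1)/\eps_0\rceil$. Call $n\ge\ell_1$ \emph{good} if some $\ell\in[\ell_1,n/M]$ has $v_\ell\le(1+\eps_0)v_n$, and \emph{bad} otherwise. For large good $n$, \eqref{eq:select} gives $\sigma_{n'}(F^*)\le(1+2\eps_0)v_n$ with probability at least $1-2\eps_0$. Lemma~\ref{lem:normal} then yields
\[
H_n(L^*,t)\ge\Phi\Big(\frac{\sqrt{1-2\eps_0}}{1+2\eps_0}\,\frac t{v_n}-z_\gamma\Big)-3\eps_0 .
\]
Here ``large'' means $n\ge n_i$, where $n_i$ does not depend on the problem. As $a\to1$, $\sup_{x\ge0}|\Phi(ax-z_\gamma)-\Phi(x-z_\gamma)|\to0$. By the definition of $v_n$, the right side is thus at least $H_n(L,t)-\eps$ when $\eps_0$ is small.

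It remains to cover the bad sizes. Let $x_1$ be the smallest bad size, and let $x_{j+1}$ be the smallest bad size that is at least $Mx_j$. Badness of $x_{j+1}$ gives $v_{x_j}>(1+\eps_0)v_{x_{j+1}}$. So there are at most $1+\log(\kappa\sigma_+)/\log(1+\eps_0)$ points $x_j$. The intervals $[x_j,Mx_j]$ cover all bad sizes, and each is covered by $\lceil\log_2M\rceil$ intervals of the form $[x,2x]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
We prove the claims with a fixed multiple of $\eps$ in place of $\eps$. We may assume that $\phi$ is symmetric. Choose $T\ge1$ with $\Phi(T-z_\gamma)\ge1-\eps$. Constants below may depend on $T$. We choose $\alpha\le1$ small and $k$ large, then $\delta$ small, and finally $M_1$ and $\ell_0$ large.

\emph{The learning rule.}
From $k$ pools of size $M_0\ell$, form independent copies $f_1,\dots,f_k$ of the function $f$ in Lemma~\ref{lem:size}(b). Its definition does not involve $P$. Put $\Lambda=\frac12\log(1/\delta)$ and $\tau=\delta\sqrt\ell\,e^{\Lambda U}$, so that $\delta\sqrt\ell\le\tau\le\sqrt{\delta\ell}$. Let $F$ have rows $k^{-1/2}(f_j^\tau)\tr$, and let $g=F\rho$. On $M_1\ell$ further observations, compute the sample mean $\hat g$ and second moment $\hat\Gamma$ of $g$. Let $\hat c$ be the unit vector in the direction of $(\hat\Gamma+\alpha I)^{-1}\hat g$, chosen arbitrarily if $\hat g=0$. Set $\hat f=F\tr\hat c$. This uses $M\ell$ observations, with $M=kM_0+M_1$.

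\emph{Step 1: the value of the game bounds the power.}
Let $P$ be as in (b). Put
\[
\bar g=Pg,\qquad\Sigma=P(gg\tr)+\alpha I,\qquad c=\sqrt\ell\,\Sigma^{-1}\bar g,\qquad t=(c\tr\Sigma c)^{1/2}.
\]
Thus $t^2/\ell$ is the population VMM objective for $F$. We claim that, with probability at least $1-\eps$,
\begin{equation}\label{eq:power}
P^\ell\phi\le\Phi(t-z_\gamma)+\eps .
\end{equation}
This is trivial if $t>T$. Otherwise define
\[
s=-c\tr(g-\bar g),\qquad dQ=(1+s/\sqrt\ell)\,dP,\qquad r=\sqrt\ell\,\bar\rho+\E[s\rho\mid Z].
\]
We have $\|s\|_2\le t$ and $|c|\le T/\sqrt\alpha$. Hence $\|r-\sqrt\ell\bar\rho\|_2\le\kappa T$, and both $\|s\|_\infty$ and $\|r\|_\infty$ are at most $C\tau/\sqrt\alpha\le C\sqrt{\delta\ell/\alpha}$. Moreover,
\[
P(Fr)=\sqrt\ell\,\bar g+P(sg)=\alpha c+\bar g\,t^2/\sqrt\ell,\qquad\text{so}\qquad|P(Fr)|\le C(\sqrt\alpha+\sqrt\delta).
\]
By the definition of $r$, $Q\sK_v=Q-v\Delta_r/\sqrt\ell$. By \eqref{eq:delta}, its density with respect to $P$ is within $C\sqrt{\delta/\alpha}$ of one. So it is a probability law satisfying overlap with constant $2\kappa$. The operator $\sK_1$ annihilates every function of the form $a(z)\tr\rho$. Therefore $Q\sK_1$ is a null law, and $(Q\sK_1)^\ell\phi\le\gamma$. Differentiating in $v$ gives
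\[
Q^\ell\phi-(Q\sK_1)^\ell\phi=\sqrt\ell\int_0^1\big(\Delta_r\otimes(Q\sK_v)^{\ell-1}\big)\phi\,dv=\E_Q\ip fr .
\]
Apply Lemma~\ref{lem:fresh} with $N=M_0\ell$, $r_*=\sqrt\ell\bar\rho$, $B=C/\sqrt\alpha$ and $P'=Q$. Its moment conditions hold by Lemma~\ref{lem:size}(b). We obtain $Q^\ell\phi\le\gamma+\eta$, where
\[
\E\eta\le C\big(\sqrt\alpha+\sqrt\delta+k^{-1/2}+1/(\Lambda\sqrt\alpha)\big)^{1/4}.
\]
Our order of choices makes both this bound and $\|s\|_\infty/\sqrt\ell$ arbitrarily small. Markov's inequality and Lemma~\ref{lem:np} prove \eqref{eq:power}.

\emph{Step 2: the learned critic nearly attains the value.}
Define the drift
\[
\hat t=\sqrt\ell\,P(\hat f\tr\rho)\big/\big(P(\hat f\tr\rho)^2+\alpha\big)^{1/2}.
\]
Put $y=\sqrt\ell\,\Sigma^{-1/2}\bar g$, $\hat y=\sqrt\ell\,\Sigma^{-1/2}\hat g$ and $D=\Sigma^{-1/2}(\hat\Gamma+\alpha I)\Sigma^{-1/2}$. Then $|y|=t$, and given $F$,
\[
\E|\hat y-y|^2\le k/M_1,\qquad\E|D-I|^2\le\kappa^2\delta k/(\alpha M_1).
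\]
The number $\hat t$ is the inner product of $y$ with the unit vector in the direction of $D^{-1}\hat y$. So $\hat t\ge t-2|D^{-1}\hat y-y|$, and this also holds when $\hat y=0$. For any $\eps'>0$, a large $M_1$ therefore gives $\hat t\ge(1-\eps')t-\eps'$ with probability at least $1-\eps$. For small $\eps'$ this implies $\Phi(\hat t-z_\gamma)\ge\Phi(t-z_\gamma)-\eps$.

\emph{Step 3: the critic test.}
Fix any realization of $\hat f$ and any law for the new observations, and compute $\hat t$ under that law. Put $Y=\hat f\tr\rho$ and $\omega=\E Y^2+\alpha$. Since $|Y|\le\kappa\sqrt{\delta\ell}$, the ratio $(\E_\ell Y^2+\alpha)/\omega$ has mean one and variance at most $\kappa^2\delta/\alpha$. The left side of \eqref{eq:ttest}, divided by $\sqrt\omega$, has mean $\hat t$ and variance $1-\hat t^2/\ell$. After centering, it is a Gaussian variable plus independent terms bounded by $2\kappa\sqrt{\delta/\alpha}$.

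Use Lindeberg's theorem when $|\hat t|$ is below a large constant, and Chebyshev's inequality otherwise. For small $\delta/\alpha$ and large $\ell$, the rejection probability is within $\eps$ of $\Phi(\hat t-z_\gamma)$, uniformly. Under a null law $\hat t=0$, which proves (a). Combining this with Steps 1 and 2 proves (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lpn}]
We may take $\eps<1$. Observations from the problem can be simulated from noisy labels, so $F$ can be distilled from $L$ at $\ell=n$ in polynomial time. Suppose that $y$ satisfies $H_n(L,t)>\Phi(\pi_0t-z_\gamma)+\eps$. Theorem~\ref{thm:complete} with tolerance $\eps/2$ gives $1/\sigma_n(F)\ge\pi_0+\eps/(2t)$ with probability at least $1/2$. On the other hand, \eqref{eq:sigma} and $Y^2=1$ give
\[
\sigma_n^{-2}(F)\le\sup_\beta\big\{2\E[\beta\tr F(\pi_0Z_0+\pi_1\chi_y)]-\E(\beta\tr F)^2-\alpha_n|\beta|^2\big\}\le\pi_0^2+\pi_1^2\,|\E[F\chi_y]|^2/\alpha_n .
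\]
The rows $Z_0$ and $f_0=0$ are orthogonal to $\chi_y$. Hence some $j$ has $|\E[f_j^\tau\chi_y]|\ge c\sqrt{\alpha_n}$, for a constant $c>0$.

Averaging $f_j^\tau/\tau$ over $Z_0$ gives a $[-1,1]$-valued function on $\{0,1\}^d$. It can be evaluated in polynomial time, and its Fourier coefficient at $y$ has magnitude at least $n^{-o(1)}$. Given query access to such a function, the algorithm of \citet{gl} outputs, with high probability and in time polynomial in $d$ and $1/a$, a list containing every frequency whose coefficient has magnitude at least $a$. Run it for each $j\le k$, and use fresh noisy labels to pick $y$ from the lists. This recovers $y$ with probability at least $1/3$. By the hardness assumption, the fraction of such $y$ tends to zero.
\end{proof}

\end{document}
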